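# On the cost of exact Halley and Newton steps: the ratio is unbounded

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the Hessian matrix is stored in skyline form and factorized, the linear algebra of a Halley step costs at most five times that of a Newton step. We ask whether a constant bound holds for every problem when each step is computed in the cheapest possible way, derivatives included. The model is exact arithmetic with $+,-,\times,\div$. For Chebyshev's method the ratio is at most 4 for every rational objective function. For every other method in the Halley class it is unbounded. For all large $n$ we construct a sparse least squares problem of degree four in $n$ unknowns for which

$$\frac{\text{Cheapest Halley Step}}{\text{Cheapest Newton Step}}\ \ge\ c\log n,$$

where $c>0$ is an absolute constant. No complexity hypothesis is used. The proof also gives symmetric sparsity patterns, with at most four nonzero elements per row, for which solving a linear system takes $\Omega(n\log n)$ operations in this model.

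**Keywords:** Halley class, Newton's method, sparse linear systems, arithmetic complexity, polar degree

**AMS Subject Classification:** 65K05; 65F50; 68Q17; 14Q20

## 1 Introduction

Let $f$ be a smooth function of $n$ variables, and consider the problem

$$\min_x f(x). \tag{1}$$

Newton's method solves one linear system with the Hessian matrix in each iteration. The methods of the Halley class [1] solve a second system and converge with third order. In Chebyshev's method the second system has the same matrix as the first. In Halley's method and the Super Halley method the matrix is modified by the third derivative.

Gundersen and Steihaug [2] counted the operations in these methods for a skyline $LDL^T$ factorization. Leaving aside the evaluation of derivatives, they found that a step in the Halley class costs at most five Newton steps. They later treated general sparsity patterns [3]. Gower and Gower [4] compute the required third order term by automatic differentiation at a cost comparable to that of the Hessian. Tan et al. [5] report Newton-like scaling for a solver of Halley type.

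These results compare particular implementations. A Newton step can sometimes be found much faster than by forming and factorizing the matrix [6]. It is therefore natural to ask whether the bounded ratio belongs to the methods themselves: *if the Newton step of a problem is cheap, by whatever means, must the Halley step be cheap?* For exact arithmetic with the four basic operations, we show that the answer is yes for Chebyshev's method and no for the rest of the class. Our example has a Newton step of cost at most $11n$, while every program for its Halley step has $\Omega(n\log n)$ operations.

The negative answer rests on a superlinear lower bound for sparse linear systems. The earlier bounds of this kind that we know are restricted to elimination methods [7, 8]. The standard tool for unrestricted programs is Strassen's degree bound [9], with its extension by Baur and Strassen [10]. Applied directly it gives nothing superlinear, because the graph of the map $(K,b)\mapsto K^{-1}b$ is described by $n$ quadratic equations.

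We apply the degree bound to the denominator instead. A short program for the solution gives a short program for an unknown multiple of $\det K$, and a theorem of Dimca and Papadima [11] implies that the unknown factor cannot help. Grigoriev [12] used gradient degrees in a related way for multiples of products of linear forms. To obtain a suitable sparse determinant we combine a layered graph of the kind introduced by Hesse [13] with a trace estimate in the manner of Chazelle and Lvov [14].

Section 2 defines the cost of a step and treats Chebyshev's method. Section 3 introduces the least squares problems. Section 4 proves the bound for denominators, and section 5 constructs the determinant. The main theorems are in section 6. Logarithms are to base 2.

## 2 The Halley Class and the Cost of a Step

Let $g$, $H$ and $\mathcal T$ be the first three derivatives of $f$ at $x$. As in [2], $(p\mathcal T)$ is the matrix $\nabla^3f(x)p$. Put

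$$s=-H^{-1}g,\qquad L=-H^{-1}(s\mathcal T).$$

Let $\gamma$ be a real rational function of one variable with no pole at $0$. It defines the iteration

$$x_+=x+d_\gamma,\qquad d_\gamma=\gamma(L)s. \tag{2}$$

For a single equation such iterations were studied by Gander [15]. Newton's method has $\gamma=1$, and the Halley class has

$$\gamma(z)=1+\frac{z}{2(1-\alpha z)}. \tag{3}$$

The values $\alpha=0,\frac12,1$ give the Chebyshev, Halley and Super Halley methods. The function (3) is a polynomial only for $\alpha=0$.

From now on $f$ is rational and $\det H$ is not identically zero. A *program* of length $\sigma$ is a sequence of $\sigma$ rational functions. Each is the sum, difference, product or quotient of two operands, and each operand is an input, a complex constant or an earlier term. Division by the zero function is not allowed. The program computes a rational map $R$ if every component of $R$ is an input, a constant or a term.

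Let $C(R)$ be the least length of a program that computes $R$. Allowing $n$ additions for the update of $x$, we define

$$W_{\rm Newton}=C(s)+n,\qquad W_\gamma=C(d_\gamma)+n. \tag{4}$$

The only input is $x$. The program may be tailored to $f$, and it need not form any derivative.

A lower bound on $C(R)$ also applies to algorithms that compare real numbers and branch, for example in order to pivot. It applies even if the algorithm is correct only on a small open set. Indeed, an algorithm with bounded running time follows one of its finitely many paths on a smaller open set, and that path is a program for $R$.

THEOREM 2.1 *If $\gamma$ is a polynomial of degree $k$, then $W_\gamma\le(3k+2)W_{\rm Newton}$ for every rational $f$ with $\det H\not\equiv0$. For Chebyshev's method, $W_\gamma\le4W_{\rm Newton}$.*

*Proof* Differentiating $Hs=-g$ in a direction $p$ gives the classical identity

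$$Lp=p+s'(x)p. \tag{5}$$

Run a shortest program for $s$. Forward differentiation [16] then gives $s'(x)p$ with at most three new operations for each old one. Thus a product $Lp$ costs at most $3C(s)+n$. By Horner's rule,

$$C(d_\gamma)\le C(s)+n+k\,(3C(s)+3n),$$

which proves the first bound. For Chebyshev's method (5) gives $d_\gamma=\frac32s+\frac12s'(x)s$, so $C(d_\gamma)\le4C(s)+3n$. □

## 3 A Family of Sparse Least Squares Problems

Let $G$ be a graph on $\{1,\dots,n_2\}$ with maximum degree at most three. A symmetric matrix has *pattern $G$* if its off-diagonal elements vanish outside the edges of $G$. Let $A$ be an $n_1\times n_2$ matrix with the following rows, where $e_i$ is a unit vector:

- two copies of $(e_i+e_j)^T$ for each edge $ij$;
- two copies of $e_i^T$ and two copies of $-e_i^T$ for each vertex $i$;
- any number of zero rows, which serve only to adjust the dimension.

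Write $x=(u,v)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$ and $n=n_1+n_2$, and let $\circ$ denote the componentwise product. Define

$$f(x)=\tfrac12u^Tu+\tfrac12r^Tr,\qquad r=v+\tfrac12A^T(u\circ u). \tag{6}$$

This is a quartic function of Rosenbrock type, with the curved valley $r=0$. Its only stationary point is the minimizer $x=0$. There $H=I$ and $L=0$, so $d_\gamma$ is a well defined rational map for every $\gamma$.

Each $r_i$ involves at most 11 variables, and each variable occurs in at most two of the $r_i$. Hence $H$ has at most 21 nonzero elements per row. The residuals are separable, so $\mathcal T_{ijk}=0$ for distinct $i,j,k$. This is the favourable case of [2, section 5.1.1].

### 3.1 *The Newton step*

Let $U=\operatorname{diag}(u)A$. For a direction $p=(p_u,p_v)$ put $\eta(p)=p_v+U^Tp_u$, which is the derivative of $r$ along $p$. Then

$$\begin{aligned}
g^Tp&=r^T\eta(p)+u^Tp_u,\\
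p^THp&=\eta(p)^T\eta(p)+(\mathbf 1+Ar)^T(p_u\circ p_u),\\
p^T(s\mathcal T)p&=2\,\eta(p)^TA^T(s_u\circ p_u)+\eta(s)^TA^T(p_u\circ p_u).
\end{aligned}\tag{7}$$

The change of coordinates $p\mapsto(\eta(p),p_u)$ is invertible and makes $H$ diagonal. The Newton equations become

$$\eta(s)=-r,\qquad(\mathbf 1+Ar)\circ s_u=-u. \tag{8}$$

**Algorithm 1** Computes the Newton step for (6).

1. $r=v+A^T(\frac12u\circ u)$.
2. $\omega=-\mathbf 1-Ar$.
3. $s_u=u/\omega$, componentwise.
4. $s_v=-r-A^T(u\circ s_u)$.

The nonzero elements of $A$ are $\pm1$, and $\operatorname{nnz}(A)\le2n_1$. Algorithm 1 therefore uses at most $4n_1+n_2+3\operatorname{nnz}(A)\le10n$ operations, and

$$W_{\rm Newton}\le11n. \tag{9}$$

### 3.2 *The higher order step in the valley*

The formulas (7) are algebraic identities, so they remain valid at complex points. Write

$$\gamma(z)=\gamma_0(z^2)+z\gamma_1(z^2)$$

with $\gamma_0$ and $\gamma_1$ rational. Let $\Theta$ be the finite set of squares of the poles of $\gamma$. It contains the poles of $\gamma_0$ and $\gamma_1$, and $0\notin\Theta$.

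LEMMA 3.1 *There is an affine map $(K,b)\mapsto x(K,b)\in\mathbb C^n$, defined for complex symmetric $K$ with pattern $G$ and $b\in\mathbb C^{n_2}$, with the following property. If $K$ has no eigenvalue in $\Theta$, then $d=d_\gamma$ is regular at $x(K,b)$, and at this point*

$$U^Td_u=-\gamma_0(K)b,\qquad d_v+U^Td_u=-\gamma_1(K)b. \tag{10}$$

*Proof* Give each pair of equal nonzero rows of $A$ a parameter $t$. Let the two corresponding components of $u$ be $(t+1)/2$ and $\sqrt{-1}\,(t-1)/2$, so that their squares add up to $t$. Components belonging to zero rows are set to zero. Call the parameters $t_{ij}$, $t_i^+$ and $t_i^-$. Then

$$\begin{aligned}
U^TU&=\sum_{ij}t_{ij}(e_i+e_j)(e_i+e_j)^T+\sum_i(t_i^++t_i^-)e_ie_i^T,\\
U^Tu&=\sum_{ij}t_{ij}(e_i+e_j)+\sum_i(t_i^+-t_i^-)e_i.
\end{aligned}$$

The equations $U^TU=K$ and $U^Tu=b$ determine first $t_{ij}$ and then $t_i^\pm$ as linear functions of $(K,b)$. Take $v=-b/2$, so that $r=0$.

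Use the coordinates $(\eta,p_u)$. By (7) and (8), $H$ is the identity and

$$s=\begin{pmatrix}0\\-u\end{pmatrix},\qquad
L=\begin{pmatrix}0&U^T\\U&0\end{pmatrix},\qquad
Ls=\begin{pmatrix}-b\\0\end{pmatrix}.$$

Every eigenvalue of $L^2=\operatorname{diag}(K,UU^T)$ is zero or an eigenvalue of $K$. Hence $L$ has no eigenvalue at a pole of $\gamma$, and $d$ is regular. From $d=\gamma_0(L^2)s+\gamma_1(L^2)Ls$ we obtain

$$\eta(d)=-\gamma_1(K)b,\qquad d_u=-\gamma_0(UU^T)u.$$

Since $U^T\gamma_0(UU^T)=\gamma_0(K)U^T$, this proves (10). □

In the Halley class $\gamma_1(K)=\frac12(I-\alpha^2K)^{-1}$. For $\alpha\ne0$ the step thus contains the solution of an arbitrary nonsingular linear system with pattern $G$.

## 4 Denominators and Operation Counts

### 4.1 *The polar degree*

A solution of a square system of equations is *nondegenerate* if the Jacobian matrix is nonsingular there. Let $P$ be a nonzero polynomial on $\mathbb C^m$. Define $\delta(P)$ as the maximum, over $c\in\mathbb C^m$, of the number of nondegenerate solutions of

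$$\nabla P(\xi)/P(\xi)=c,\qquad P(\xi)\neq0. \tag{11}$$

Nondegenerate solutions persist under small holomorphic perturbations of the system. Consequently $\delta(P)$ is the number of solutions for generic $c$. By a small change of $c$ we may also move all these solutions off any given hypersurface.

If $h$ is homogeneous and nonconstant, then $\nabla h/h$ is homogeneous of degree $-1$. It follows that $\delta(h)$ is the degree of the projective map $[\xi]\mapsto[\nabla h(\xi)]$, taken to be zero if the map is not dominant. This number is called the polar degree of $h$.

We use three published results.

**(DP)** The polar degree of a nonconstant homogeneous complex polynomial depends only on its set of irreducible factors, and not on their multiplicities (Dimca and Papadima [11]).

**(BS)** Suppose a polynomial can be computed without divisions using $M$ multiplications, linear operations being free. Then the polynomial and all its first partial derivatives can be so computed using $3M$ multiplications (Baur and Strassen [10]).

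**(B)** A system of $M$ quadratic equations and any number of linear equations has at most $2^M$ isolated complex solutions (Bézout's inequality, see [17, chapter 8]).

For any nonzero polynomial $P$ define

$$\Delta(P)=\delta(\widehat P),\qquad \widehat P(\xi_0,\xi)=\xi_0^{\,e}P(\xi/\xi_0),\qquad e>\deg P.$$

By (DP) the choice of $e$ does not matter. The monotonicity in part (b) below is known [18]; we include a short derivation.

LEMMA 4.1 *Let $P$ and $Q$ be nonzero polynomials on $\mathbb C^m$.*

*(a) $\delta(Q)\le\Delta(Q)$.*

*(b) If every irreducible factor of $Q$ divides $P$, then $\Delta(Q)\le\Delta(P)$.*

*(c) If polynomials $P_j$ of bounded degree converge to $P$, then $\Delta(P)\le\Delta(P_j)$ for all large $j$.*

*Proof* (a) Choose $c$ so that (11) for $Q$ has $\delta(Q)$ nondegenerate solutions. Let $h=\xi_0^{\,j}\widehat Q$, and consider the system

$$\frac{\partial_0h}{j\,h}=1,\qquad\frac{\partial_ih}{h}=c_i,\quad i=1,\dots,m.$$

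As $j\to\infty$ it converges, locally uniformly where $\widehat Q\ne0$, to the system $1/\xi_0=1$, $\partial_i\widehat Q/\widehat Q=c_i$. The limit has a block triangular Jacobian matrix and has $\delta(Q)$ nondegenerate solutions $(1,\xi)$. Thus $\delta(h)\ge\delta(Q)$ for large $j$. By (DP), $\delta(h)=\Delta(Q)$.

(b) Choose $c$ so that (11) for $\widehat Q$ has $\Delta(Q)$ nondegenerate solutions, all with $\widehat P\ne0$. Let $h=\widehat Q^{\,j}\widehat P$. Near these solutions $\nabla h/(jh)$ converges to $\nabla\widehat Q/\widehat Q$. Thus $\delta(h)\ge\Delta(Q)$ for large $j$. By (DP), $\delta(h)=\Delta(P)$.

(c) Homogenize all the polynomials with the same $e$. The nondegenerate solutions for $\widehat P$ persist for $\widehat P_j$. □

### 4.2 *The denominator of a short program*

For a rational map $R$ on $\mathbb C^n$, let $D_R$ be the product of the denominators of its components, written in lowest terms. Then $D_R(x)\ne0$ at every point where $R$ is regular.

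THEOREM 4.2 *Let $\varphi:\mathbb C^m\to\mathbb C^n$ be affine, and suppose that the polynomial $D_R(\varphi)$ is not identically zero. Then*

$$C(R)\ \ge\ \tfrac1{12}\log\Delta\bigl(D_R(\varphi)\bigr).$$

*Proof* Take a program of length $\sigma=C(R)$. We represent every operand by a numerator and a denominator that are homogeneous polynomials of equal degree in $(x_0,x)$. An input is represented by $(x_i,x_0)$ and a constant $c$ by $(c,1)$. The operations follow the usual rules for fractions, without cancellation. Each takes at most three multiplications, and no denominator is the zero polynomial.

Let $h$ be $x_0$ times the product of the denominators of all $\sigma$ terms. Then $h$ is nonzero and homogeneous, and it is computed without divisions using at most $4\sigma$ multiplications. The reduced denominator of each component of $R$ divides $h(1,x)$. Hence $D_R$ divides a power of $h(1,x)$.

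The polynomial $h(1,\varphi)$ may vanish identically, so we translate $\varphi$. For a generic vector $a$ the polynomial $P=h(1,\varphi+a)$ is nonzero. If $a$ is also small, parts (c) and (b) of Lemma 4.1 give

$$\Delta\bigl(D_R(\varphi)\bigr)\le\Delta\bigl(D_R(\varphi+a)\bigr)\le\Delta(P).$$

With $e=\deg h$, the polynomial $\widehat P$ is obtained by substituting linear forms into $h$. By (BS), $\widehat P$ and $\nabla\widehat P$ are computed using at most $12\sigma$ multiplications. Introduce one new unknown and one quadratic equation for each multiplication. These unknowns are polynomial functions of $(\xi_0,\xi)$, and the equations $\nabla\widehat P=c\widehat P$ are linear in the enlarged set of unknowns. Every nondegenerate solution of (11) for $\widehat P$ gives an isolated solution of the enlarged system. By (B), $\Delta(P)\le2^{12\sigma}$. □

## 5 A Sparse Determinant

We now construct a sparse matrix whose determinant has very many solutions of (11).

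### 5.1 *Lines in a layered graph*

Fix an integer $\ell\ge2$, and put $q=\ell^3$ and $N=\ell^{14}$. For $a\in\{0,\dots,\ell-1\}$ let $\nu(a)=(a,a^2)\in\mathbb Z_q^2$. Form a directed graph with vertices $(j,z,z')$, where $0\le j\le2\ell$ and $z,z'\in\mathbb Z_q^2$. For $0\le j<\ell$ and $0\le a,a'<\ell$ it has the arcs

$$\begin{aligned}
(2j,z,z')&\to(2j+1,\ z+\nu(a),\ z') &&\text{(first kind)},\\
(2j+1,z,z')&\to(2j+2,\ z,\ z'+\nu(a')) &&\text{(second kind)}.
\end{aligned}$$

There are $q^4\ell^2=N$ arcs of each kind. A *line* is a path from layer $0$ to layer $2\ell$ that uses the same $a$ and the same $a'$ throughout. There are also $N$ lines. Let $Z$ be the $N\times N$ incidence matrix whose rows are the lines and whose columns are the arcs of the first kind.

LEMMA 5.1 *Each line is the only path between its ends. Moreover, $Z$ has a nonsingular square submatrix $Z_0$ with*

$$\log|\det Z_0|\ \ge\ \frac N{16}(\log\ell-17). \tag{12}$$

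*Proof* Consider a path with the same ends as a line with parameters $a,a'$. Let $a_1,\dots,a_\ell$ be the parameters of its arcs of the first kind. Then $\sum a_j\equiv\ell a$ and $\sum a_j^2\equiv\ell a^2$ modulo $q$. All four numbers lie in $[0,q)$, so the congruences are equalities. Hence $\sum(a_j-a)^2=0$. The same argument applies to the arcs of the second kind, which proves uniqueness.

Every row of $Z$ has $\ell$ ones. So has every column, since a line through a given arc of the first kind is determined by $a'$. Suppose two lines, with second parameters $a'$ and $a''$, share arcs leaving the layers $2j$ and $2j'$, where $j\ne j'$. Then $(j-j')(a'-a'')\equiv0$ modulo $q$. This product is smaller than $q$ in absolute value, so $a'=a''$ and the lines coincide.

Thus each row of $ZZ^T$ has the diagonal element $\ell$, has $\ell(\ell-1)$ other elements equal to one, and is otherwise zero. The eigenvalues $\lambda_i\ge0$ of $ZZ^T$ therefore satisfy

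$$\sum\lambda_i=N\ell,\qquad\sum\lambda_i^2\le2N\ell^2.$$

Let $k$ be the number of eigenvalues that are at least $\ell/2$. Their sum is at least $N\ell/2$. The Cauchy–Schwarz inequality gives $(N\ell/2)^2\le2kN\ell^2$, so $k\ge N/8$.

By the Cauchy–Binet formula, the sum of the squares of all $k\times k$ minors of $Z$ is the $k$th elementary symmetric function of the $\lambda_i$. This is at least $(\ell/2)^{N/8}$. There are at most $4^N$ such minors, and the largest in absolute value satisfies (12). □

### 5.2 *The matrix*

LEMMA 5.2 *For all integers $\ell\ge2$ and $\kappa\ge1$ there are a graph $G$, a symmetric matrix $S(\xi)$ with pattern $G$, and a nonzero polynomial $Q(\xi)$ with the following properties. The graph has maximum degree at most three and is a disjoint union of $\kappa$ graphs with $12N$ vertices each. The matrix depends affinely on $\xi$, and*

$$\det S=Q^2,\qquad\log\delta(Q)\ge\frac{\kappa N}{16}(\log\ell-17). \tag{13}$$

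*Proof* First let $\kappa=1$. For each line add a *return arc* from its last vertex to its first. The graph now has $3N$ arcs.

To reduce the degrees, replace each vertex by a directed path with one node for each incident arc. Attach the incoming arcs to the first nodes of this path and the outgoing arcs to the remaining nodes. The new graph has $6N$ nodes, each with in-degree and out-degree at most two. Without the return arcs it is acyclic. In that acyclic graph, by Lemma 5.1, there is exactly one path from the head of a return arc to its tail, and this path follows the corresponding line.

Let $Z_0$ have order $k$. Give the weights $y_1,\dots,y_k$ to the arcs that index its columns. Give the weights $w_1,\dots,w_k$ to the return arcs of the lines that index its rows. The other return arcs have weight $0$, and all remaining arcs have weight $1$. Let $E(y,w)$ be the weighted adjacency matrix, and put

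$$\xi=(y,w),\qquad B=I-E,\qquad Q=\det B,\qquad S=\begin{pmatrix}0&B\\B^T&0\end{pmatrix}.$$

Each row and column of $B$ has at most three nonzero elements. Since $B$ has even order, $\det S=Q^2$. Let $G$ be the graph of $S$.

The matrix $E(y,0)$ is nilpotent. Hence $Q(y,0)=1$, and the elements of $B(y,0)^{-1}$ are sums of weights of paths. Differentiating the determinant and using the uniqueness of the paths, we find

$$Q(y,w)=1-\sum_{i=1}^kw_iM_i(y)+(\text{terms of degree at least two in }w),\qquad M_i(y)=\prod_{j=1}^ky_j^{(Z_0)_{ij}}.$$

The Smith normal form of $Z_0$ shows that the equations $M_1=\dots=M_k=1$ have exactly $|\det Z_0|$ solutions in $(\mathbb C\setminus\{0\})^k$. For each solution $y$, the point $(y,0)$ satisfies

$$\nabla_yQ/Q=0,\qquad\nabla_wQ/Q=-\mathbf 1.$$

The Jacobian matrix of $\nabla Q/Q$ at this point has the form

$$\begin{pmatrix}0&-J^T\\-J&*\end{pmatrix},\qquad J=Z_0\operatorname{diag}(y)^{-1},$$

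and is nonsingular. Thus $\delta(Q)\ge|\det Z_0|$, and (13) follows from (12).

For general $\kappa$ take the direct sum of $\kappa$ copies of $S$ in separate variables. The system (11) splits into $\kappa$ independent systems, and the numbers of nondegenerate solutions multiply. □

It remains to check that no factor of this determinant cancels from the vectors in (10).

LEMMA 5.3 *Let $\psi$ be a rational function with a pole at $\theta\in\mathbb C$. Let $K(\xi)=\theta I+\varepsilon S(\xi)$, and suppose that for some $\xi$ no eigenvalue of $K(\xi)$ is a pole of $\psi$. Then there is a constant vector $b$ such that*

$$\Delta(P)\ge\delta(Q)$$

*for every nonzero polynomial $P$ for which $P(\xi)\,\psi(K(\xi))\,b$ is a polynomial vector.*

*Proof* By assumption $\psi(K(\xi))$ is defined on a dense open set, and its elements are rational functions of $\xi$. Let $\pi$ be an irreducible factor of $Q$. We claim that $\pi$ divides the reduced denominator of one of these elements.

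If not, all the elements are regular, and hence locally bounded, at some point $\xi^*$ with $\pi(\xi^*)=0$. Let $\xi$ tend to $\xi^*$ within the dense open set. Since $S(\xi^*)$ is singular, an eigenvalue of $K(\xi)$ tends to $\theta$. An eigenvalue of $\psi(K(\xi))$ then tends to infinity, which is a contradiction.

The vectors $b$ for which $\pi$ divides no reduced denominator of $\psi(K)b$ therefore form a proper linear subspace. Choose $b$ outside these finitely many subspaces. Then every irreducible factor of $Q$ divides $P$, and parts (a) and (b) of Lemma 4.1 apply. □

## 6 The Two Methods Compared

Let $n\ge\beta$, where $\beta$ will bound the half bandwidth. Choose

$$\ell=\lfloor(\beta/96)^{1/14}\rfloor,\qquad\kappa=\lfloor n/\beta\rfloor,$$

and take $G$, $S$ and $Q$ from Lemma 5.2. We have $\kappa\ge n/(2\beta)$. As $\beta\to\infty$, also $N\sim\beta/96$ and $\log\ell\sim\frac1{14}\log\beta$. Since $12\cdot16\cdot2\cdot96\cdot14<10^6$, it follows from (13) that there is an absolute constant $\beta_0$ with

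$$\tfrac1{12}\log\delta(Q)\ \ge\ 10^{-6}\,n\log\beta\qquad\text{for all }n\ge\beta\ge\beta_0. \tag{14}$$

THEOREM 6.1 *For all $n\ge\beta\ge\beta_0$ there is a quartic function (6) of $n$ variables, whose Hessian matrix has half bandwidth less than $\beta$ and at most 21 nonzero elements per row, such that*

$$W_{\rm Newton}\le11n,\qquad W_\gamma\ge10^{-6}\,n\log\beta$$

*for every rational $\gamma$ that has no pole at $0$ and is not a polynomial. In particular, this holds for every method in the Halley class with $\alpha\ne0$.*

*Proof* Each of the $\kappa$ parts of $G$ has $12N$ vertices and at most $18N$ edges. In (6) it gives rise to at most $5\cdot12N+2\cdot18N=96N\le\beta$ variables. Number these variables consecutively, and add zero rows to $A$ until there are $n$ variables. The Hessian matrix is then block diagonal with blocks of order at most $\beta$. The bound on $W_{\rm Newton}$ is (9).

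Since $\gamma$ is not a polynomial, one of $\gamma_0$ and $\gamma_1$ has a pole $\theta\in\Theta$. Call this function $\psi$. Choose a point where $S$ is nonsingular. For small $\varepsilon\ne0$, the eigenvalues of $K=\theta I+\varepsilon S$ at that point are close to $\theta$ but different from it, so they lie outside $\Theta$. Fix such an $\varepsilon$, take $b$ from Lemma 5.3, and put

$$\varphi(\xi)=x(K(\xi),b),\qquad P=D_{d_\gamma}(\varphi).$$

By Lemma 3.1 the map $\varphi$ is affine and $d_\gamma$ is regular at $\varphi(\xi)$ for generic $\xi$. Hence $P$ is nonzero and $P\,d_\gamma(\varphi)$ is a polynomial vector. The matrix $U$ is affine in $\xi$, so (10) shows that $P\psi(K)b$ is a polynomial vector too. Theorem 4.2 and Lemma 5.3 now give

$$C(d_\gamma)\ge\tfrac1{12}\log\Delta(P)\ge\tfrac1{12}\log\delta(Q),$$

and (14) completes the proof. □

Taking $\beta=n$ and using Theorem 2.1 answers the question of the introduction.

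COROLLARY 6.2 *Let $\gamma$ be rational with no pole at $0$. The ratio $W_\gamma/W_{\rm Newton}$ is bounded, over all dimensions and all rational $f$ for which the steps are defined, if and only if $\gamma$ is a polynomial. In the Halley class this is the case only for Chebyshev's method.*

Table 1 collects the bounds for our example.

Table 1. Least number of operations per iteration for the function of Theorem 6.1 with $\beta=n$.

| Method | Operations |
|---|---|
| Newton | at most $11n$ |
| Chebyshev | at most $44n$ |
| Halley | at least $10^{-6}n\log n$ |
| Super Halley | at least $10^{-6}n\log n$ |

This does not conflict with the factor 5 in [2]. A skyline factorization does the same work for every matrix with a given envelope. Algorithm 1 instead uses the change of coordinates that diagonalizes $H$ in (7), and this change does not diagonalize $H+\alpha(s\mathcal T)$.

### 6.1 *Sparse linear systems*

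The same argument applies to linear equations on their own.

THEOREM 6.3 *For all $n\ge\beta\ge\beta_0$ there is a symmetric sparsity pattern of order $n$, with half bandwidth less than $\beta$ and at most four nonzero elements per row, with the following property. Every program that computes $K^{-1}b$ from $b$ and the elements of $K$ in the pattern has length at least $10^{-6}\,n\log\beta$.*

*Proof* Use the pattern $G$, with isolated vertices added to reach order $n$, and let $R(K,b)=K^{-1}b$. Apply Lemma 5.3 with $\psi(z)=1/z$, $\theta=0$ and $\varepsilon=1$. Let $\varphi(\xi)=(S(\xi),b)$, where $S$ is extended by an identity matrix and $b$ by zeros.

The map $R$ is regular at $\varphi(\xi)$ whenever $Q(\xi)\ne0$. Thus $P=D_R(\varphi)$ is nonzero and $PS^{-1}b$ is a polynomial vector. The bound follows from Theorem 4.2, Lemma 5.3 and (14). □

By the remark after (4), the bound holds even for an algorithm that is only required to be exact on a small open set of positive definite matrices near the identity.

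## 7 Conclusions

In exact arithmetic with the four basic operations, a cheap Newton step always gives a cheap Chebyshev step. It need not give a cheap step for any other member of the Halley class. The difference appears already for quartic least squares problems with sparse separable residuals.

The lower bounds are asymptotic, and their constants are too small to say anything about problems of practical size. They do not cover programs that take square roots, or steps that are computed only approximately. For instance, truncating the power series of (3) gives a method to which Theorem 2.1 applies.

The true growth of the worst ratio remains open. Forming $L$ from (5) and using Gaussian elimination shows that it is $O(n^2)$ in the Halley class, and Theorem 6.1 shows that it is $\Omega(\log n)$ for $\alpha\neq0$.
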